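\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Shannon Lattices that Need non-Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite lattice of functional dependencies is a Shannon lattice if every polymatroid function on it can be approximated by entropies. This is usually proved by constructing linear random variables. We show that it can be true when no such construction exists. For every $n\geq3$ we give a Shannon lattice with $8n+3$ elements carrying a polymatroid function that cannot be approximated with Abelian groups, or even with normal subgroups of arbitrary finite groups. All linear rank inequalities in at most $2n-2$ variables hold on this lattice. The random variables come from actions of Heisenberg groups in characteristic two. We also prove that the Ingleton inequality holds on every Shannon lattice, and we characterize the lattices where it holds by three forbidden subsemilattices. As a by-product, the smallest non-Shannon lattice has eleven elements.
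\end{abstract}

\section{Introduction}

Entropy is non-negative, increasing and submodular. For four or more variables these Shannon inequalities are incomplete, because they do not imply the inequality
\begin{equation}
2I(C;D)\leq I(A;B)+I(A;C\uplus D)+3I(C;D\mid A)+I(C;D\mid B)\label{eq:ZY}
\end{equation}
of Zhang and Yeung \cite{ZY}. Here $C\uplus D$ is the joint variable. The Shannon inequalities may become complete again if some variables are required to be functions of others. Harremo\"es \cite{H15} describes such requirements by a lattice, and calls it a \emph{Shannon lattice} when the Shannon inequalities suffice. Chains and planar modular lattices are examples \cite{H15,H18}.

To prove that the Shannon inequalities suffice one must construct random variables. As far as we know, in every case where this has been done the variables can be taken to be linear. For Markov random fields the pattern is a theorem: Ke and Chen \cite{KC} showed that whenever the Shannon inequalities suffice for a graph, all its integer polymatroids are linear. General entropy functions, on the other hand, correspond to subgroups of arbitrary finite groups \cite{CY}, and one reason given in \cite{H15} for working with lattices is that they go beyond Abelian groups. This raises a basic question. Are the Shannon inequalities sufficient only when Abelian groups already realize everything that they allow?

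Our main result, Theorem~\ref{thm:main}, is that the answer is no. We construct an infinite family of Shannon lattices, the first with 27 elements, on which Abelian groups are insufficient even asymptotically. The same holds for normal subgroups of arbitrary groups. For the whole family, this cannot be detected by linear rank inequalities in a bounded number of variables.

Several separations between classes of entropy functions are known. Combining two characteristics gives functions that are not linear over a single field \cite{DFZ,Matus}. Khazaei \cite{Kh} uses a $2$-group to separate normal subgroups from Abelian groups. Entropy functions can also violate the Ingleton inequality \cite{HRSV,MH}. Each of these results requires one suitable function. Here we must realize \emph{every} polymatroid function with the given functional dependencies. The Ingleton-violating examples are of no help, since we prove in Theorem~\ref{thm:ingleton} that they never occur on a Shannon lattice. That theorem also lets us answer the question in \cite{H15} about the size of the smallest non-Shannon lattice.

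Our construction borrows two ideas. An incidence that is forced in every vector space is broken by a commutator, as in the Mermin--Peres square \cite{Mermin,Peres}. The sample space is then compressed by a random linear map, which is a non-Abelian version of geometric Dilworth truncation \cite{Lovasz}.

\section{Entropy functions on lattices}

All lattices are finite. We write $\uplus$ for join, $\wedge$ for meet, and $\hat0,\hat1$ for the least and greatest elements. The relation $a\leq b$ means that $b$ determines $a$. A \emph{polymatroid function} on a lattice $L$ is an increasing function $h$ with $h(\hat0)=0$ and
\[
h(a)+h(b)\geq h(a\uplus b)+h(a\wedge b).
\]
Allowing $h(\hat0)>0$ would only add an independent variable common to all elements.

\begin{defn}
A polymatroid function $h$ is \emph{almost entropic} if the set function $A\mapsto h(\biguplus A)$, $A\subseteq L$, is a limit of positive multiples of functions $A\mapsto H(X_A)$, where $(X_a)_{a\in L}$ are random variables with finitely many values and $X_A=(X_a)_{a\in A}$. It is \emph{homomorphic} if the $X_a$ can be taken to be the cosets of a uniformly random element of a finite group $G$ modulo normal subgroups $G_a$, so that $H(X_A)=\log[G:\bigcap_{a\in A}G_a]$. It is \emph{Abelian} if, in addition, the groups can be taken to be Abelian. We call $L$ a \emph{Shannon lattice} if all its polymatroid functions are almost entropic.
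\end{defn}

Independent products show that the three classes are closed convex cones. The Abelian cone therefore contains all mixtures of linear variables over different finite fields.

Nothing changes in the notion of a Shannon lattice if the functional dependencies are required to hold exactly. Indeed, suppose that $H(X_A)=r\,h(\biguplus A)+o(r)$. By taking independent copies we may assume $r\to\infty$. Put $Y_a=(X_b)_{b\leq a}$. List the values of $Y_{a\uplus b}$ by decreasing conditional probability given $(Y_a,Y_b)$, and let $Z_{ab}$ be the position of the actual value. Then $\mathbb{E}\log Z_{ab}\leq H(Y_{a\uplus b}\mid Y_a,Y_b)=o(r)$, so $H(Z_{ab})\leq2\,\mathbb{E}\log Z_{ab}+1=o(r)$. Appending all the $Z_{ab}$ to every $Y_a$ makes the dependencies exact. The factor $r$ is removed by erasing all variables simultaneously with probability $1-1/r$.

We shall use the following form of random binning.

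\begin{lem}[Mat\'u\v s \cite{Matus}]\label{lem:conv}
Let $r$ be a limit of entropy functions on the subsets of a finite set, and let $\mu$ be a non-negative function on its elements. Then
\[
A\mapsto\min_{B\subseteq A}\Big(r(A\setminus B)+\sum_{b\in B}\mu(b)\Big)
\]
is also a limit of entropy functions.
\end{lem}

Our examples come from geometry. Consider a finite set of \emph{points} and a family of subsets called \emph{lines}. Assume that each line has at least two points, each point is on at least two lines, and two lines share at most one point. Disjoint lines are called \emph{skew}. The points and lines form a lattice together with $\hat0$ and $\hat1$, where a line $\ell$ lies \emph{below} a point $x$ when $x\in\ell$. Thus the join of two lines is their common point, or $\hat1$ if they are skew. Every such lattice carries the polymatroid function
\[
h_*(\hat0)=0,\qquad h_*(\text{line})=2,\qquad h_*(\text{point})=3,\qquad h_*(\hat1)=4.
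\]

\section{Wheel lattices}

For $n\geq3$ the \emph{fan} is the graph on $\{0,1,\dots,n\}$ with the $2n-1$ edges $\{0,i\}$ for $1\leq i\leq n$ and $\{i,i+1\}$ for $1\leq i<n$. We take two copies of the fan and close them up crosswise.

\begin{defn}
The \emph{wheel lattice} $W_n$ has \emph{base points} $e_i,f_i$ for $0\leq i\leq n$, and one further point $c_{ij}$, called a \emph{centre}, for each edge $ij$ of the fan. Its lines are
\[
E_{ij}=\{e_i,e_j,c_{ij}\},\qquad F_{ij}=\{f_i,f_j,c_{ij}\}
\]
for the edges $ij$, together with $D=\{e_1,f_n\}$ and $D'=\{f_1,e_n\}$.
\end{defn}

There are $4n+1$ points and $4n$ lines, so $W_n$ has $8n+3$ elements. Every base point is on at least three lines.

\begin{thm}\label{thm:main}
For every $n\geq3$ the following statements hold.
\begin{enumerate}
\item[(a)] $W_n$ is a Shannon lattice.
\item[(b)] The function $h_*$ on $W_n$ is not homomorphic. In particular it is not Abelian.
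\item[(c)] Every polymatroid function on $W_n$ satisfies every linear rank inequality in at most $2n-2$ variables, with arbitrary lattice elements substituted for the variables.
\end{enumerate}
\end{thm}

Part (b) is an iteration of the argument that the V\'amos configuration is not linear, of the kind that underlies the inequalities of Ingleton and Kinser \cite{Ing,Kinser}.

\begin{IEEEproof}[Proof of (b)]
Suppose that $r^{-1}\log[G:\bigcap_{a\in A}G_a]\to h_*(\biguplus A)$ along a sequence of groups with normal subgroups $G_a$ and scale factors $r$. Replace $G_a$ by $\bigcap_{b\leq a}G_b$ and factor out $G_{\hat1}$. This does not change the limit. Passing to a subsequence, we may assume that $d(N)=\lim r^{-1}\log|N|$ exists for each of the finitely many normal subgroups used below. We have
\[
d(NN')+d(N\cap N')=d(N)+d(N'),\qquad d(G_a\cap G_b)=4-h_*(a\uplus b).
\]
For distinct points $x,y$ this gives $d(G_xG_y)=2$. If they lie on a line $\ell$, then $G_xG_y\subseteq G_\ell$ and $d(G_\ell)=2$. Replacing $G_xG_y$ by $G_\ell$ in a product therefore does not change $d$.

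Put $N_i=G_{e_i}G_{f_i}$, so $d(N_i)=2$. For an edge $ij$ we have $d(N_iN_j)=d(G_{E_{ij}}G_{F_{ij}})=3$. Hence $M_i=N_0\cap N_i$ has $d(M_i)=1$ for $1\leq i\leq n$. The lines $E_{0i}$ and $F_{0,i+1}$ are skew, so $d(N_0N_iN_{i+1})\geq4$. It follows that
\[
d(M_iM_{i+1})\leq d(N_0\cap N_iN_{i+1})\leq2+3-4=1,
\]
and so $d(M_i\cap M_{i+1})=1$. By induction $d(M_1\cap\dots\cap M_n)=1$. Thus $d(N_1\cap N_n)\geq1$ and $d(N_1N_n)\leq3$. But $D$ and $D'$ are skew, so $d(N_1N_n)=d(G_DG_{D'})=4$, a contradiction.
\end{IEEEproof}

This obstruction disappears when any point is removed.

\begin{lem}\label{lem:linear}
Let $S$ be a proper subset of the points of $W_n$ and let $K$ be an algebraically closed field. There are pairwise non-proportional non-zero vectors $v_x\in K^4$, $x\in S$, such that the spaces $U_\ell=\operatorname{span}\{v_x:x\in\ell\cap S\}$ satisfy
\[
\dim U_\ell=\min(2,|\ell\cap S|),\qquad U_\ell\cap U_m=\operatorname{span}\{v_x:x\in\ell\cap m\cap S\}\quad(\ell\neq m).
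\]
\end{lem}

It is convenient to describe a polymatroid function $h$ by $T=h(\hat1)$ and $g=T-h$. Thus $g(a)$ is the entropy that remains when $a$ is known. For distinct points $x,y$ on a line $\ell$, submodularity gives $g(\ell)\geq g(x)+g(y)$. For distinct lines it gives
\begin{equation}
\Delta(\ell,m):=g(\ell)+g(m)-g(\ell\uplus m)\leq T.\label{eq:Delta}
\end{equation}
The heart of the paper is the following converse.

\begin{prop}\label{prop:main}
Let $g$ be a non-negative integer-valued function on $W_n$ with $g(\hat1)=0$ and $g(\hat0)=T$. Assume that \eqref{eq:Delta} holds, and that for each line $\ell$ the value $g(\ell)$ is the sum of the two largest values of $g$ at points of $\ell$. Then for arbitrarily large powers $q$ of $2$ there are random variables with
\[
H(X_A)=\big(T-g(\textstyle\biguplus A)\big)\log q+O(1)\qquad(A\subseteq W_n).
\]
\end{prop}

Lemma~\ref{lem:linear} and Proposition~\ref{prop:main} are proved in Appendices~\ref{app:linear} and~\ref{app:main}. The lemma will be applied to the \emph{layers} $S_t=\{x:g(x)\geq t\}$, $t=1,2,\dots$, of the set of points. Note that $\sum_t\min(2,|\ell\cap S_t|)$ is the sum of the two largest values of $g$ on $\ell$.

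\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a) and (c)]
The polymatroid functions form a rational polyhedral cone, so we may assume that $h$ is integer-valued.

(a) Obtain $g^+$ from $g$ by lowering each $g(\ell)$ to the sum of the two largest values on $\ell$. This preserves \eqref{eq:Delta}, so $h^+=T-g^+$ is almost entropic by Proposition~\ref{prop:main}. We have $h^+\geq h$, with equality except possibly at lines. Apply Lemma~\ref{lem:conv} to $A\mapsto h^+(\biguplus A)$ with $\mu=h$. By subadditivity, every term in the minimum is at least $h(\biguplus A)$. This value is attained by $B=A$ if $\biguplus A$ is a line, and by $B=\emptyset$ otherwise. Hence $h$ is almost entropic.

(c) Given at most $2n-2$ lattice elements, choose an edge $ij$ such that none of $c_{ij},E_{ij},F_{ij}$ is among them, and discard these three. Apply Lemma~\ref{lem:linear} to each $S_t\setminus\{c_{ij}\}$ and take the direct sum. For each remaining line $\ell$, enlarge the resulting space $U_\ell$ by $g(\ell)-g^+(\ell)$ new independent vectors. Then $\dim\bigcap_{\ell\in B}U_\ell=g(\biguplus B)$ for every non-empty set $B$ of remaining lines. By \eqref{eq:Delta}, a generic linear map to $K^T$ is injective on each sum $U_\ell+U_m$, so it preserves these intersections. The annihilators of the images have rank function $B\mapsto h(\biguplus B)$. Every remaining lattice element is a join of remaining lines, so the joint values of $h$ on the given elements are ranks of subspaces. The characteristic of $K$ is arbitrary.
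\end{IEEEproof}

\section{Ingleton inequalities}

Write joins by juxtaposition. The Ingleton inequality \cite{Ing} is $\square(a,b;c,d)\geq0$, where
\[
\square(a,b;c,d)=h(ac)+h(ad)+h(bc)+h(bd)+h(cd)-h(c)-h(d)-h(ab)-h(acd)-h(bcd).
\]
By Theorem~\ref{thm:main}, a Shannon lattice can violate an inequality that is valid for all Abelian groups. We now show that it cannot violate this one.

Let $L_{11}$ be the lattice with five points named $ac,ad,bc,bd,cd$ and four lines
\[
\{ac,ad\},\quad\{bc,bd\},\quad\{ac,bc,cd\},\quad\{ad,bd,cd\},
\]
named $a,b,c,d$. This is the eleven-element non-Shannon lattice of \cite{H15}. Adding the line $\{ac,bd\}$ gives a lattice $L_{12}$, and adding $\{ad,bc\}$ as well gives $L_{13}$. A forbidden subsemilattice was proposed in \cite{H18} as a test for Shannon lattices. The next theorem determines exactly what these three lattices detect.

\begin{thm}\label{thm:ingleton}
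The following conditions on a finite lattice $L$ are equivalent.
\begin{enumerate}
\item[(i)] Every polymatroid function on $L$ satisfies the Ingleton inequality for all $a,b,c,d\in L$.
\item[(ii)] Every polymatroid function on $L$ satisfies \eqref{eq:ZY} for all $A,B,C,D\in L$.
\item[(iii)] No $\wedge$-subsemilattice of $L$ is isomorphic to $L_{11}$, $L_{12}$ or $L_{13}$.
\end{enumerate}
In particular, the Ingleton inequality holds on every Shannon lattice.
\end{thm}

The proof is in Appendix~\ref{app:ingleton}.

\section{Small lattices}

In \cite{H15} it was checked by computer that all lattices with at most seven elements are Shannon lattices, and that $L_{11}$ is smallest among the lower locally distributive non-Shannon lattices. It was asked whether any non-Shannon lattice has fewer than eleven elements. In Appendix~\ref{app:small} we deduce the answer from Theorem~\ref{thm:ingleton}, without computation.

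\begin{thm}\label{thm:small}
Every lattice with at most ten elements is a Shannon lattice.
\end{thm}

We do not know whether 27 is the least size of a Shannon lattice for which Abelian groups are insufficient.

\appendices

\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

We work in $\PP^3(K)$. Let $Y$ be the set of edges $ij$ with $e_i,e_j,f_i,f_j,c_{ij}\in S$. Since $S$ is proper, $Y$ misses an edge of the fan.

Choose projective lines $\Lambda_0,\dots,\Lambda_n$ in this order. We require $\Lambda_i$ to meet those of $\Lambda_0,\Lambda_{i-1}$ whose index is joined to $i$ in $Y$. Call step $i\geq2$ \emph{special} if both meetings are required and $\Lambda_0$ meets $\Lambda_{i-1}$. In a special step take a generic line through their common point. In any other step take a generic line subject to the requirements. Such a line meets no further earlier line, and it avoids any given point. In both cases $\Lambda_i$ lies in no plane spanned by two earlier lines. Hence no three of the lines are coplanar, and for an edge $ij$ the lines $\Lambda_i,\Lambda_j$ meet exactly when $ij\in Y$.

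The lines $\Lambda_1$ and $\Lambda_n$ do not meet. Otherwise step $n$ is special, and $\Lambda_0,\Lambda_1,\Lambda_{n-1}$ have a common point. A line $\Lambda_i$ with $i\geq2$ passes through $\Lambda_0\cap\Lambda_1$ only if step $i$ is special and $\Lambda_{i-1}$ passes through that point. So all of the steps $2,\dots,n$ would be special, and $Y$ would be the whole fan.

Place $e_i$ and $f_i$ generically on $\Lambda_i$, whether or not they belong to $S$. By Rado's theorem \cite{Rado}, generic vectors from a list of subspaces are independent if any $k$ members of the list span a space of dimension at least $k$. Therefore four base points are coplanar only if they are $e_i,f_i,e_j,f_j$ with $\Lambda_i$ meeting $\Lambda_j$. In particular no three base points are collinear in $\PP^3$. For a line $\ell$ of $W_n$ let $\ell^*$ be the projective line through its two base points. Two of these lines meet only in a shared base point, except for the pairs $E_{ij}^*,F_{ij}^*$ with $ij\in Y$. For such a pair put $c_{ij}$ at the intersection.

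It remains to place the centres $c_{ij}\in S$ with $ij\notin Y$. At most one of $E_{ij},F_{ij}$ has both base points in $S$. If neither does, take $c_{ij}$ generic in $\PP^3$. Otherwise, say $e_i,e_j\in S$, take $c_{ij}$ generic on $E_{ij}^*$. A line through $c_{ij}$ that lacks a base point is now represented either by $c_{ij}$ alone, or by the projective line joining $c_{ij}$ to its one base point $b\in S$. This is a generic line through $b$, in $\PP^3$ in the first case and in the plane $\Pi_{ij}$ spanned by $e_i,e_j,b$ in the second. It avoids any given point other than $b$. It also avoids any given line not through $b$, unless we are in the second case and that line lies in $\Pi_{ij}$.

Since $\Lambda_i$ and $\Lambda_j$ do not meet, $\Pi_{ij}$ contains no fourth base point. So $E_{ij}^*$ is the only line $\ell^*$ in $\Pi_{ij}$ that misses $b$. It also follows that different edges give different planes, so each new line can be kept from lying in the planes of the other edges. Placing these centres one at a time therefore creates no unwanted intersection. \hfill$\blacksquare$

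\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

Let $\lambda$ be the least value of $g$ at a point. The layers $S_t$ with $t>\lambda$ are proper and will be realized by Lemma~\ref{lem:linear}. Each of the $\lambda$ full layers will be realized in a Heisenberg group. The difficulty is to fit all layers into a sample space with only $q^T$ elements.

\subsection*{Step 1: Nearly tight pairs of lines}

A \emph{triangle} is a set $\{e_0,e_i,e_{i+1}\}$ or $\{f_0,f_i,f_{i+1}\}$ with $1\leq i<n$. Its \emph{sides} are the three lines joining its points. The lines $E_{ij}$ and $F_{ij}$ are called \emph{mates}, and $\bar m$ denotes the mate of $m$.

\begin{lem}\label{lem:excess}
Let $m=\{x,y,c\}$ and $\ell=\{x,y',c'\}$ be two sides of a triangle, with centres $c,c'$ such that $g(c)\geq g(c')$. Write $\bar m=\{\bar x,\bar y,c\}$. If $\delta=\Delta(\ell,m)+\lambda-T$ is positive, then
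\[
\max\{g(x),g(\bar x),g(\bar y)\}\leq g(c)-\delta\qquad\text{and}\qquad g(\bar m)<g(m).
\]
\end{lem}

\begin{IEEEproof}
The point $c$ is on $\bar m$, which is skew to $\ell$. The point $y$ is also on a line skew to $\ell$, since only two of the lines through $y$ meet $\ell$. Any line through a point $p$ has value at least $g(p)+\lambda$. So \eqref{eq:Delta} gives
\[
T\geq g(\ell)+\max\{g(y),g(c)\}+\lambda.
\]
If $g(x)$ were one of the two largest values on $m$, the right side would be $\Delta(\ell,m)+\lambda$, contradicting $\delta>0$. Hence $g(m)=g(y)+g(c)$. In the same way $g(\ell)=g(y')+g(c')$.

The third side of the triangle is skew to $\bar m$. Thus $T\geq g(y)+g(y')+g(c)+g(p)$ for $p\in\{\bar x,\bar y\}$. Substituting this into the definition of $\delta$ gives
\[
g(c)-\delta\geq g(c')-\delta\geq g(x)+g(p)-\lambda\geq\max\{g(x),g(p)\}.
\]
Finally, $T\geq g(\ell)+g(\bar m)$ and $g(x)\geq\lambda$ give $g(m)-g(\bar m)\geq\delta>0$.
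\end{IEEEproof}

\subsection*{Step 2: A quadratic space}

Let $K$ be the algebraic closure of $\F_2$. On the six-dimensional space $R=K\varepsilon\oplus K\eta\oplus K^{2\times2}$ consider the non-degenerate quadratic form
\[
Q(s\varepsilon+t\eta+C)=st+\det C,
\]
with polar form $\langle v,w\rangle=Q(v+w)+Q(v)+Q(w)$. A vector or a subspace is called \emph{singular} if $Q$ vanishes identically on it.

Take pairwise independent vectors $u_0,u_1,\ldots\in K^2$. Put $C_0=0$ and $C_i=t_i\,u_{\lceil i/2\rceil}u_{\lfloor i/2\rfloor}^{\top}$ for $1\leq i\leq n$, with non-zero scalars $t_i$. Since $\langle uw^\top,u'w'^\top\rangle=\det(u,u')\det(w,w')$, we have $\langle C_i,C_j\rangle=0$ exactly when $i=j$ or $ij$ is an edge of the fan. Choose the $t_i$ so that $\langle C_i,C_j\rangle=1$ exactly when $\{i,j\}=\{1,n\}$. Assign singular vectors to the points by
\[
e_i\mapsto\varepsilon+C_i,\qquad f_i\mapsto\eta+C_i,\qquad c_{ij}\mapsto C_i+C_j.
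\]
Because $\langle\varepsilon+C_i,\eta+C_j\rangle=1+\langle C_i,C_j\rangle$, two distinct base points get orthogonal vectors exactly when they lie on a line of $W_n$. Each line $\ell$ therefore spans a two-dimensional singular space $R_\ell$. For $\ell\neq m$, the space $R_\ell+R_m$ is singular exactly when $\ell,m$ are sides of a triangle, and then it is the three-dimensional span of that triangle. In all cases $\dim(R_\ell+R_m)\geq3$.

We recall the Klein correspondence \cite[Ch.~12]{Taylor}. The one-dimensional singular subspaces of $R$ correspond to the lines of $\PP^3$. The three-dimensional ones form two families. A member of the first family consists of the lines through a point, and a member of the second consists of the lines in a plane. Two distinct members of the same family meet in dimension one.

Call a triangle \emph{bad} if its span is in the first family. The spans of two triangles with a common side are distinct, because $\langle C_{i-1},C_{i+1}\rangle\neq0$ for $1<i<n$, and so they meet in dimension two. Hence each line is a side of at most one bad triangle.

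Let $m$ be a side of a bad triangle with span $A_m$. There is a singular vector $w_m$ with
\begin{equation}
w_m\perp R_m+R_{\bar m},\qquad w_m\notin A_m.\label{eq:w}
\end{equation}
To see this, let $m$ belong to the edge $ij$. The space $R_m+R_{\bar m}$ is spanned by the hyperbolic pair $\varepsilon+C_i,\eta+C_i$ and the singular vector $C_i+C_j$, which is orthogonal to that pair. On the orthogonal complement of the pair, $Q$ defines a smooth quadric surface. The two rulings through $C_i+C_j$ are orthogonal to that vector but not to each other, so $A_m$ cannot contain both. Take $w_m$ on one of them, outside $A_m$.

Let $N$ be a generic member of the first family. If a fixed subspace $P\subseteq R$ has dimension at least three and is not in the first family, then $P+N=R$. Indeed, this is equivalent to $P^\perp\cap N=0$. The space $P^\perp$ has dimension at most three and is not in the first family. Its singular points therefore correspond either to the lines in a plane or to a family of lines of dimension at most one. These lines miss a generic point of $\PP^3$, which proves the claim.

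Choose coordinates $(\alpha,\beta):R\to K^3\times K^3$ with $Q=\alpha\cdot\beta$ and $N=\ker\alpha$. We have shown that
\begin{equation}
\dim\alpha(R_\ell+R_m)=\begin{cases}2&\text{if $\ell,m$ are sides of a bad triangle,}\\3&\text{otherwise,}\end{cases}
\qquad\dim\alpha(A_m+Kw_m)=3.\label{eq:ranks}
\end{equation}
From now on we work over a finite subfield $\F$ of $K$ over which these data, and the vectors of Lemma~\ref{lem:linear} for all proper sets $S$, are defined. Its size $q$ can be taken arbitrarily large.

\subsection*{Step 3: Assembling the layers}

Suppose that $\ell,m$ are sides of a bad triangle with $\delta>0$, named as in Lemma~\ref{lem:excess}. Then we \emph{mark} $m$. Let $\delta_m$ be the largest $\delta$ that causes $m$ to be marked. By \eqref{eq:Delta}, $\delta_m\leq\lambda$. By the lemma, the mate of a marked line is not marked. If $c$ is the centre of a marked line $m$, call $c$ \emph{free} in the $\delta_m$ layers $S_t$ with $g(c)-\delta_m<t\leq g(c)$. The lemma shows that these layers are proper, and that each line through $c$ has at most two points in each of them.

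For each $t>\lambda$, apply Lemma~\ref{lem:linear} to $S_t$ with its free centres removed. Then give each free centre a new basis vector of its own. The resulting vectors satisfy the conclusions of that lemma for $S_t$, in a larger space. Let $V'$ be the direct sum over the non-empty layers with $t>\lambda$. It has subspaces $U'_x$ and $U'_\ell$ of dimensions $g(x)-\lambda$ and $g(\ell)-2\lambda$.

For a full layer we use the space $B$ with formal basis $\hat\varepsilon,\hat\eta,\hat C_1,\dots,\hat C_n$. Put $\hat C_0=0$ and assign $\hat\varepsilon+\hat C_i$, $\hat\eta+\hat C_i$ and $\hat C_i+\hat C_j$ to $e_i$, $f_i$ and $c_{ij}$. In a linear relation among the vectors of the base points, $e_i$ and $f_i$ have the same coefficient for every $i$. So the only dependent sets of at most four base points are the sets $\{e_i,f_i,e_j,f_j\}$. It follows that the spans of two lines meet in the span of their common point, or in zero if they are skew, with one exception. The spans of $D$ and $D'$ meet in the span of $\hat\varepsilon+\hat\eta+\hat C_1+\hat C_n$.

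Put $V=B^\lambda\oplus V'$. For a point or line $a$, let $U_a\subseteq V$ be the direct sum of its spaces in all layers, so $\dim U_a=g(a)$. Define a linear map $\pi=(\pi_1,\dots,\pi_\lambda):V\to R^\lambda$ as follows.
\begin{itemize}
\item The $k$th copy of $B$ goes to the $k$th copy of $R$ by removing the hats.
\item For a marked line $m$ and $1\leq k\leq\delta_m$, the $k$th new basis vector of its centre goes to $w_m$ in the $k$th copy of $R$.
\item The spaces supplied by Lemma~\ref{lem:linear} go to zero.
\end{itemize}
For $v\in V$ write $\alpha(v)=(\alpha(\pi_kv))_k\in(\F^3)^\lambda$, and define $\beta(v)$ likewise. We claim that for distinct lines
\begin{equation}
\dim\alpha(U_\ell+U_m)\geq\Delta(\ell,m)+3\lambda-T.\label{eq:key}
\end{equation}
The space $\pi(U_\ell+U_m)$ is the direct sum of its $\lambda$ components, and each contains $R_\ell+R_m$. If $\ell,m$ are not sides of a bad triangle, the left side is $3\lambda$ by \eqref{eq:ranks}, and the claim is \eqref{eq:Delta}. If they are, the right side is $2\lambda+\delta$, and each component contributes at least two to the left side. When $\delta>0$, one of the lines, say $m$, is marked with $\delta_m\geq\delta$. Then at least $\delta$ components contain $A_m+\F w_m$ and contribute three. This proves \eqref{eq:key}.

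\subsection*{Step 4: The group}

Let $G=V\times\F^\lambda$ with multiplication
\[
(v,t)(v',t')=\big(v+v',\;t+t'+\beta(v')\cdot\alpha(v)\big),
\]
where the dot product is taken separately in each of the $\lambda$ components. The commutator of these two elements is the central element $\big(0,(\langle\pi_kv,\pi_kv'\rangle)_k\big)$. Write $[v]=(v,0)$. If every $\pi_kv$ is singular, then $s\mapsto[sv]$ is a homomorphism from the additive group of $\F$ to $G$. In each copy of $B$ define
\[
e_i(s)=[s\hat\varepsilon][s\hat C_i],\qquad f_i(s)=[s\hat\eta][s\hat C_i],\qquad c_{ij}(s)=[s\hat C_i][s\hat C_j].
\]
These are homomorphisms in $s$, because in each case the two factors commute. For every edge $ij$,
\begin{equation}
e_i(s)e_j(s)=c_{ij}(s)=f_i(s)f_j(s).\label{eq:rel}
\end{equation}
For a point $x$, let $G_x$ be generated by the elements $x(s)$ from all $\lambda$ copies and the elements $[u]$ with $u\in U'_x$. Let $G_\ell$ be generated by the $G_x$ with $x\in\ell$, and let $G_{\hat1}$ be trivial.

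The projection $G\to V$ maps $G_\ell$ isomorphically onto $U_\ell$. Indeed, in each copy of $B$ the subgroups of the two base points of $\ell$ commute. They generate a copy of $\F^2$, which by \eqref{eq:rel} contains the subgroup of the centre of $\ell$, if there is one. Subgroups from different copies commute. By \eqref{eq:w}, each $\pi_k(U'_\ell)$ is zero or is spanned by one singular vector orthogonal to $R_\ell$. So the elements $[u]$ with $u\in U'_\ell$ form a subgroup that commutes with all the previous ones. This proves the assertion.

Consequently $|G_a|=q^{g(a)}$ for $a\neq\hat0$, and $G_x\cap G_y$ is trivial for distinct points on a line. Moreover,
\begin{equation}
G_\ell\cap G_m=G_{\ell\uplus m}\qquad(\ell\neq m).\label{eq:int}
\end{equation}
For all pairs except $D,D'$ this follows from the corresponding statement in $V$. For that pair, a vector in $U_D\cap U_{D'}$ has component zero in $V'$, and a component $s_k(\hat\varepsilon+\hat\eta+\hat C_1+\hat C_n)$ in the $k$th copy of $B$. The lifts of this component to $G_D$ and to $G_{D'}$ are
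\[
[s_k\hat\varepsilon][s_k\hat\eta][s_k\hat C_1][s_k\hat C_n]\qquad\text{and}\qquad[s_k\hat\eta][s_k\hat\varepsilon][s_k\hat C_1][s_k\hat C_n].
\]
They differ by $s_k^2$ in the $k$th central coordinate. The two lifts of the vector therefore agree only if it is zero, which proves \eqref{eq:int}. This is the step that no Abelian group can imitate.

\subsection*{Step 5: The random variables}

The skew lines $D,D'$ show that $T\geq4\lambda$. Let $\Omega=(\F^3)^\lambda\times\F^{T-3\lambda}$. For a linear map $\varphi:V\times\F^\lambda\to\F^{T-3\lambda}$, the formula
\[
(y,z)\cdot(v,t)=\big(y+\alpha(v),\;z+\varphi(v,\,t+\beta(v)\cdot y)\big)
\]
defines a right action of $G$ on $\Omega$. For $\omega=(y,z)$ and distinct lines $\ell,m$, let $\nu_{\ell m}(\omega)$ be the number of pairs $(\gamma,\gamma')\in G_\ell\times G_m$ with $\omega\gamma=\omega\gamma'$. For $\gamma=(v,t)$ and $\gamma'=(v',t')$ this equation says that
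\[
\alpha(v)=\alpha(v')\qquad\text{and}\qquad\varphi\big(v-v',\;t-t'+\beta(v-v')\cdot y\big)=0.
\]
By \eqref{eq:key}, at most $q^{g(\ell\uplus m)+T-3\lambda}$ pairs satisfy the first condition. The argument of $\varphi$ is zero only when $\gamma=\gamma'$, which by \eqref{eq:int} happens for $q^{g(\ell\uplus m)}$ pairs. For any other pair, a uniformly random $\varphi$ satisfies the second condition with probability $q^{3\lambda-T}$. So the mean of $\nu_{\ell m}(\omega)$ over $\varphi$ is at most $2q^{g(\ell\uplus m)}$. There are fewer than $16n^2$ pairs of lines. We can therefore fix $\varphi$ so that, for $\omega$ uniform on $\Omega$,
\begin{equation}
\mathbb{E}\,\nu_{\ell m}(\omega)\leq32n^2q^{g(\ell\uplus m)}\qquad\text{for all }\ell\neq m.\label{eq:nu}
\end{equation}

Let $X_{\hat0}$ be constant, and for $a\neq\hat0$ let $X_a$ be the orbit $\omega G_a$. Then $X_b$ determines $X_a$ whenever $a\leq b$. For non-empty $A\subseteq W_n\setminus\{\hat0\}$,
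\[
H(\omega\mid X_A)=\mathbb{E}\log\Big|\bigcap_{a\in A}\omega G_a\Big|.
\]
Let $\sigma_\ell$ be the order of the stabilizer of $\omega$ in $G_\ell$. The set $\omega G_\ell\cap\omega G_m$ contains $\omega G_{\ell\uplus m}$, which has at least $q^{g(\ell\uplus m)}/\sigma_\ell$ elements. Hence
\[
\nu_{\ell m}=\sigma_\ell\,\sigma_m\,|\omega G_\ell\cap\omega G_m|\geq\sigma_m\,q^{g(\ell\uplus m)}.
\]
By \eqref{eq:nu} and Jensen's inequality, $\mathbb{E}\log\sigma_m=O(1)$ for every line $m$. It follows that
\[
H(\omega\mid X_a)=g(a)\log q+O(1),\qquad H(\omega\mid X_\ell,X_m)=g(\ell\uplus m)\log q+O(1).
\]
For distinct points $x,y$ on a line $\ell$, the group $G_x\cap G_y$ is trivial, so $|\omega G_x\cap\omega G_y|\leq\sigma_\ell$ and $H(\omega\mid X_x,X_y)=O(1)$.

Thus, up to entropy $O(1)$, two lines determine their join and two points on a line determine $\hat1$. Now let $A\subseteq W_n$. The lines below elements of $A$ have the same join as $A$. If there are at least two of them, then they all pass through one point, or two of them are skew, or one of them meets two others in different points. In every case $H(X_{\biguplus A}\mid X_A)=O(1)$. Since $H(\omega)=T\log q$, the proposition follows. \hfill$\blacksquare$

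\section{Proof of Theorem~\ref{thm:ingleton}}\label{app:ingleton}

(i)$\Rightarrow$(ii). The right side of \eqref{eq:ZY} minus the left side equals
\[
\square(A,B;C,D)+I(C;D\mid A)+I(A;C\mid D)+I(A;D\mid C).
\]

(ii)$\Rightarrow$(iii). Let $M$ be a $\wedge$-subsemilattice isomorphic to one of the three lattices. We may replace its greatest element by that of $L$. For $x\in L$, let $\tilde x$ be the least element of $M$ above $x$. The map $x\mapsto\tilde x$ is increasing and preserves joins, so $h(x)=h_*(\tilde x)$ is a polymatroid function on $L$, as in \cite{H15}. At the lines $a,b,c,d$, the left side of \eqref{eq:ZY} is 2 and the right side is 1.

(iii)$\Rightarrow$(i). Suppose that $h$ violates the Ingleton inequality. Choose a quadruple with $\square(a,b;c,d)<0$ that is maximal in the product order.

Replacing $a$ by $ac\wedge ad$ leaves $ac$, $ad$ and $acd$ unchanged and does not decrease $h(ab)$. By maximality, $a=ac\wedge ad$. Similarly $b=bc\wedge bd$. Next let $c'$ be the meet of two of $ac,bc,cd$, and write the third as $xc$ with $x\in\{a,b,d\}$. Replacing $c$ by $c'$ leaves the two chosen elements unchanged, as well as $acd$ and $bcd$. The remaining term $h(xc)-h(c)$ does not increase, by submodularity. So $c$ is the meet of any two of $ac,bc,cd$. Likewise $d$ is the meet of any two of $ad,bd,cd$.

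We have the identities
\begin{align*}
\square(a,b;c,d)&=I(a;b\mid d)+I(a;d\mid c)+I(c;d\mid ab)-I(a;d\mid bc)\\
&=I(a;b\mid c)+I(a;b\mid d)+I(c;d\mid ab)-I(a;b\mid cd).
\end{align*}
They show that $a\not\leq bc$, $d\not\leq bc$ and $a\not\leq cd$. By the symmetries $a\leftrightarrow b$ and $c\leftrightarrow d$, each member of $P=\{ac,ad,bc,bd,cd\}$ lies above only those two of $a,b,c,d$ that occur in its name.

Call $S\subseteq P$ closed if it contains every member of $P$ above $\bigwedge S$. The meets of the closed sets form a $\wedge$-subsemilattice of $L$, isomorphic to the family of closed sets under reverse inclusion. The empty set, the singletons, the four lines of $L_{11}$ and $P$ are closed. A closed set containing two of $ac,bc,cd$ contains all three, and the same holds for $ad,bd,cd$. So the only other sets that can be closed are $\{ac,bd\}$ and $\{ad,bc\}$. The subsemilattice is therefore isomorphic to $L_{11}$, $L_{12}$ or $L_{13}$.

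The last assertion follows because almost entropic functions satisfy \eqref{eq:ZY}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

Let $h$ be a polymatroid function on $L$. We use induction on $|L|$, the one-element lattice being trivial. If $\hat1$ has only one lower cover, delete $\hat1$ and restore it by adjoining an independent variable to that cover. If $\hat0$ has only one upper cover $v$, realize $h-h(v)$ on $L\setminus\{\hat0\}$ and adjoin a common independent variable. We may therefore assume that neither case occurs.

Suppose that some $x$ has a unique lower cover $u$ and a unique upper cover $v$. Then $L\setminus\{x\}$ is a sublattice, and $h$ is almost entropic on it. Give $x$ the variable of $v$. Apply Lemma~\ref{lem:conv} with $\mu(x)=h(x)-h(u)$ and $\mu=h$ elsewhere, and then adjoin the variable of $u$ to that of $x$. Sets not containing $x$ keep their values. The joint value of $x$ and a set of other elements with join $y$ becomes
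\[
\min\{h(v\uplus y),\;h(u\uplus y)+h(x)-h(u)\}.
\]
Both terms are at least $h(x\uplus y)$. The second equals it if $y\leq u$, and the first equals it otherwise. So $h$ is almost entropic on $L$.

In the remaining case the set $J$ of join-irreducible elements and the set $M$ of meet-irreducible elements are disjoint and avoid $\hat0,\hat1$. Every element is a meet of members of $M$, so
\[
|J|+|M|+2\leq|L|\leq\min\{10,2^{|M|}\}.
\]
This forces $|J|\leq4$. Since $|L|\leq10$, Theorem~\ref{thm:ingleton} shows that $h$ satisfies all Ingleton inequalities. A polymatroid on at most four variables that satisfies these inequalities is almost entropic \cite{HRSV}. Apply this to the variables in $J$. Every element of $L$ is a join of members of $J$, so $h$ is almost entropic. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{ZY} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inform. Theory}, vol.~44, pp. 1440--1452, 1998.
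\bibitem{H15} P.~Harremo\"es, ``Lattices with non-Shannon inequalities,'' arXiv:1502.04336, 2015.
\bibitem{H18} P.~Harremo\"es, ``Entropy inequalities for lattices,'' \emph{Entropy}, vol.~20, art. 784, 2018.
\bibitem{KC} H.~Ke and Q.~Chen, ``Shannon-tightness of Markov random fields,'' arXiv:2612.28073, 2026.
\bibitem{CY} T.~H. Chan and R.~W. Yeung, ``On a relation between information inequalities and group theory,'' \emph{IEEE Trans. Inform. Theory}, vol.~48, pp. 1992--1995, 2002.
\bibitem{DFZ} R.~Dougherty, C.~Freiling, and K.~Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, pp. 2745--2759, 2005.
\bibitem{Matus} F.~Mat\'u\v s, ``Two constructions on limits of entropy functions,'' \emph{IEEE Trans. Inform. Theory}, vol.~53, pp. 320--330, 2007.
\bibitem{Kh} S.~Khazaei, ``Separating Abelian and homomorphic entropy cones,'' arXiv:2608.09543, 2026.
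\bibitem{HRSV} D.~Hammer, A.~Romashchenko, A.~Shen, and N.~Vereshchagin, ``Inequalities for Shannon entropy and Kolmogorov complexity,'' \emph{J. Comput. System Sci.}, vol.~60, pp. 442--464, 2000.
\bibitem{MH} W.~Mao and B.~Hassibi, ``Violating the Ingleton inequality with finite groups,'' arXiv:0910.1335, 2009.
\bibitem{Mermin} N.~D. Mermin, ``Simple unified form for the major no-hidden-variables theorems,'' \emph{Phys. Rev. Lett.}, vol.~65, pp. 3373--3376, 1990.
\bibitem{Peres} A.~Peres, ``Incompatible results of quantum measurements,'' \emph{Phys. Lett. A}, vol.~151, pp. 107--108, 1990.
\bibitem{Lovasz} L.~Lov\'asz, ``Flats in matroids and geometric graphs,'' in \emph{Combinatorial Surveys}. Academic Press, 1977, pp. 45--86.
\bibitem{Ing} A.~W. Ingleton, ``Representation of matroids,'' in \emph{Combinatorial Mathematics and its Applications}. Academic Press, 1971, pp. 149--167.
\bibitem{Kinser} R.~Kinser, ``New inequalities for subspace arrangements,'' \emph{J. Combin. Theory Ser. A}, vol.~118, pp. 152--161, 2011.
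\bibitem{Rado} R.~Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol.~13, pp. 83--89, 1942.
\bibitem{Taylor} D.~E. Taylor, \emph{The Geometry of the Classical Groups}. Heldermann, 1992.
\end{thebibliography}
\end{document}
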